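# A BOUNDED NUMBER OF SHORT BARZILAI–BORWEIN STEPS ACCELERATES STEEPEST DESCENT ON GENERIC QUADRATICS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai (2003) observed that the steepest descent (SD) method becomes much faster when one step in a hundred is replaced by a Barzilai–Borwein (BB) step. We prove that, with the short BB stepsize, such rare steps change the dependence of the iteration count on the condition number $\kappa$.

We assume exact arithmetic, a large $\kappa$, a random starting point with a density, and that no two interior eigenvalues are symmetric about the midpoint of the spectrum. Then, with probability at least $1-\delta$, the gradient is reduced by any sufficiently small factor $\epsilon$ in $\kappa^{1-1/(50\log\log\kappa)}\log(1/\epsilon)+2K$ iterations, in any dimension. Only $K$ equally spaced iterations are BB steps. The number $K$ depends on the problem, the starting distribution and $\delta$, but not on $\epsilon$. For a bounded number of distinct eigenvalues, the coefficient improves to $\sqrt\kappa$ times a power of $\log\kappa$. The proof identifies the limit of the method, as the distance between BB steps grows, as a random jump process.

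*Keywords:* Linear system; Gradient method; Steepest descent; Barzilai–Borwein stepsize; Convergence rate

*Mathematics Subject Classifications:* 65K05; 65F10; 90C20

## 1. INTRODUCTION

Let $A\in R^{n\times n}$ be symmetric positive definite, with condition number $\kappa$. A gradient method for solving $Ax=b$, or for minimizing $\frac12x^TAx-b^Tx$, has the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b. \tag{1.1}$$

Exact line search gives the steepest descent (SD) stepsize $\alpha_k^{\rm SD}=g_k^Tg_k/g_k^TAg_k$. The SD gradients end up zigzagging in the plane of two extreme eigenvectors [1,7]. If some eigenvalue lies well inside the spectrum, then almost every starting point needs order $\kappa\log(1/\epsilon)$ iterations to reduce the gradient by a small factor $\epsilon$; see [15,19].

The long and short stepsizes of Barzilai and Borwein (BB) [2] are

$$\alpha_k^{\rm BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad \alpha_k^{\rm BB2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}. \tag{1.2}$$

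Dai [3] tested the method that takes one long BB step after every $m-1$ SD steps. On an example with $\kappa=2000$, SD needed more than $10^4$ iterations. With $m=101$ the count fell to 414, of which only four were BB steps. Dai proved $R$-linear convergence for a class containing this method and its short-step version (see also [8]), and left open why such methods outperform SD.

Much has been learned since. Li and Sun [13] proved the rate $1-1/\kappa$ for the BB method, and Yang and Yuan [17] found its sharp worst-case asymptotic rate. Cyclic SD, which uses each SD stepsize $m$ times, has orbits as slow as the worst orbit of SD [14]. Nevertheless, Gu [10] proved that it converges superlinearly from almost every point when there are fewer than $2m$ distinct eigenvalues, as predicted by Dai and Fletcher [4].

The methods closest to ours interrupt runs of SD steps with special short steps [5,9,11]. As far as we know, no bound of smaller order than $\kappa$ has been proved for them in general dimension. The order $\sqrt\kappa$ is attained when essentially all stepsizes are taken from a Chebyshev or arcsine distribution [12,16,18], but this does not explain the effect of a few steps.

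In this article we prove that the effect seen by Dai occurs for the short BB step, and that it is unbounded in $\kappa$. For generic spectra, random starting points and high accuracy, a number of BB steps independent of the accuracy gains a factor $\kappa^{1/(50\log\log\kappa)}$, uniformly in the dimension.

The gain is collected by the exact line searches. A BB step makes the zigzag very unbalanced, so that every second SD step is long. This state lasts until an interior eigencomponent, damped earlier, grows back. Meanwhile the long steps damp the components nearer to the ends of the spectrum, which lets still more unbalanced zigzags survive in later periods.

Section 2 states the main result. Section 3 studies the return of one interior component. Section 4 derives the limit process in any dimension, and Section 5 estimates its rate. The last section discusses the limitations of the result.

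## 2. THE METHOD AND THE MAIN RESULT

For an even integer $m$, consider (1.1) with

$$\alpha_k=\begin{cases}\alpha_k^{\rm BB2},&\text{if } m \text{ divides } k+1,\\ \alpha_k^{\rm SD},&\text{otherwise,}\end{cases}\qquad k=0,1,\ldots. \tag{2.1}$$

This is the method (2.2) of [3] with the short stepsize. Let $\lambda_0<\lambda_1<\cdots<\lambda_{d+1}$ be the distinct eigenvalues of $A$, and put

$$\xi_i=\frac{\lambda_i-\lambda_0}{\lambda_{d+1}-\lambda_0},\qquad a_i=\xi_i(1-\xi_i),\qquad L=\log\kappa .$$

We assume that

$$a_1,\ldots,a_d\ \text{ are distinct.} \tag{2.2}$$

This says that no two interior eigenvalues are symmetric about the midpoint of the spectrum. Let $N\le d$ be the number of dyadic intervals $(2^{-l-1},2^{-l}]$ that contain at least one of $a_1,\ldots,a_d$, and define

$$M(A)=\min\left\{\kappa^{1-1/(50\log\log\kappa)},\ \sqrt\kappa\,(\log\kappa)^{6N+8}\right\}.$$

**THEOREM 2.1** *There is an absolute constant $\kappa_0$ with the following property. Suppose that $\kappa\ge\kappa_0$, that (2.2) holds, and that $x_0$ is random with a density. For every $\delta>0$ there is $K_0$ such that, for each $K\ge K_0$ and all sufficiently large even $m$, the method (2.1) satisfies*

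$$P\left(\|g_{Km}\|\le e^{-Km/M(A)}\|g_0\|\right)\ge1-\delta .$$

Given a sufficiently small $\epsilon$, take the least even $m\ge M(A)\log(1/\epsilon)/K$. With probability at least $1-\delta$, the gradient is then reduced by the factor $\epsilon$ within $M(A)\log(1/\epsilon)+2K$ iterations. All but $K$ of them are exact line searches.

We use Akaike's normalization. The *state* of a gradient $g$ is the probability vector $p$ in which $p_i$ is the fraction of $\|g\|^2$ lying in the eigenspace of $\lambda_i$. We always assume $p_0,p_{d+1}>0$; the method preserves this property. Let $\mu$ and $v$ be the mean and variance of $\xi$ under $p$. An SD step acts by

$$(Tp)_i=p_i(\xi_i-\mu)^2/v .$$

We use the coordinates $z=\log(p_0/p_{d+1})$ and $\eta_i=p_i/p_0$, $1\le i\le d$. A state with $\eta=0$ is a *zigzag*. There $T$ sends $z$ to $-z$ and $\mu$ to $1-\mu$. The variance of a zigzag, called its *level*, is

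$$y(z)=\frac1{2+2\cosh z},\qquad \tfrac14e^{-|z|}\le y(z)\le e^{-|z|}.$$

Near a zigzag, $T^2$ is analytic and has the form

$$z\mapsto z+O(|\eta|),\qquad \eta_i\mapsto\eta_i\left[(1-a_i/y(z))^2+O(|\eta|)\right]. \tag{2.3}$$

Thus $\log\eta_i$ grows per step by approximately

$$r(a_i,y):=\log|1-a_i/y| .$$

An SD step multiplies the $\lambda_0$-component of $g$ by $\mu/(\mu+1/(\kappa-1))$. On a zigzag, therefore, $\log\|g\|$ decreases per step, averaged over two steps, by

$$\varphi(y)=\tfrac12\log(1+\tau/y),\qquad \tau=\kappa/(\kappa-1)^2. \tag{2.4}$$

The short BB stepsize computed from a zigzag $z$ multiplies $p_0/p_{d+1}$ by $(p_{d+1}\lambda_{d+1}/p_0\lambda_0)^2=e^{2L-2z}$. Hence an SD step followed by a BB step acts by

$$z\mapsto 2L-3z+O(|\eta|). \tag{2.5}$$

It multiplies each $\eta_i$ by an analytic factor, which at $\eta=0$ vanishes for only finitely many real $z$.

Let $\mu',v'$ be the mean and variance of $Tp$. The polynomial $\pi(\xi)=(\xi-\mu)(\xi-\mu')-v$ is orthogonal to $1$ and $\xi$ under $p$, so it has the least norm among monic quadratics. It follows that

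$$0\le v(v'-v)=\sum_ip_i\pi(\xi_i)^2\le\sum_ip_ia_i^2. \tag{2.6}$$

The theorem of Akaike [1,7] states that $T^{2l}p$ converges to a zigzag. We denote its coordinate by $Z(p)$. We call $p$ *nonresonant* if no $T^kp$ has its mean in $\{\xi_1,\ldots,\xi_d\}$. Part (i) below is a strict form of the stability condition in [15].

**LEMMA 2.2** *Let $y_\infty=y(Z(p))$.*

(i) *If $(T^kp)_i>0$ for all $k$, then $y_\infty>a_i/2$.*

(ii) *Restrict $T$ to a face of the simplex containing $p$. If $y_\infty>a_i/2$ for all interior indices of the face, then $T^{2l}$ converges geometrically and uniformly on a complex neighbourhood of $p$, and $Z$ is analytic there.*

(iii) *Almost every state is nonresonant, and $Z$ has a nonzero gradient at every positive nonresonant state.*

*Proof* Along the orbit, $\pi(\xi_i)\to-a_i$. By (2.6), the increment of the variance is eventually at least a constant times $|\eta|$. So $|\eta|$ is summable. If $y_\infty\le a_i/2$, then $v\le a_i/2$ at every step. Since $v=y(z)+O(|\eta|)$, the factor of $\eta_i$ in (2.3) is at least $1-O(|\eta|)$. This contradicts $\eta_i\to0$ and proves (i).

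In (ii), all these factors are less than one at the limit, so the assertion follows from (2.3).

The map $\log p_i\mapsto\log p_i+2\log|\xi_i-\mu|$ commutes with adding constants. Its derivative is a rank-one change of the identity, with determinant $1-2\sum_ip_i=-1$ (compare [10]). So $T$ is a local diffeomorphism off the hyperplanes $\mu=\xi_i$, and the resonant states form a null set. Finally, $Z=Z\circ T^{2l}$, and $Z=z+O(|\eta|)$ near the limit. This proves (iii). ■

By (i) and (2.4), if some $\xi_i$ lies in $[1/4,3/4]$, then the asymptotic decrement of SD is almost surely less than $16\tau/3$. For large $\kappa$ and small $\epsilon$, SD then needs more than $(\kappa/6)\log(1/\epsilon)$ iterations. This is the count to be compared with Theorem 2.1.

## 3. CONVERGENCE ANALYSES: THREE-DIMENSIONAL CASE

In this section the spectrum is $\{0,\xi,1\}$ and $a=\xi(1-\xi)$. Consider a zigzag $z$ with level $y<a/2$. It is unstable, with multiplier $\rho=\rho(z)=(a/y-1)^2>1$.

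Along an orbit leaving this zigzag, $\eta$ grows geometrically, so the errors in (2.3) are summable. Hence, for small $w$,

$$T^{2l}(z,\rho^{-l}w)=\big(z+O(|w|),\ w(1+O(|w|))\big) \tag{3.1}$$

uniformly in $l$, also for nearby complex arguments. Replacing $l$ by $l+1$ on the left amounts to changing $(z,w)$ by $O(l|\rho|^{-l})$. Therefore the limit

$$\psi(z,w)=\lim_{l\to\infty}T^{2l}(z,\rho^{-l}w)$$

exists and is analytic. The relation $\psi(z,\rho w)=T^2\psi(z,w)$ extends it to all $w\ge0$. For $w>0$ put

$$F(z,w)=Z(\psi(z,w)),\qquad\text{so that}\quad F(z,\rho w)=F(z,w).$$

The new level $y^+=y(F(z,w))$ always exceeds $a/2$. This follows from Lemma 2.2(i), unless the interior weight is annihilated. In that case $\mu=\xi$ at some step, and the next state is a zigzag of level $a$. By Lemma 2.2(ii), $F$ is analytic. By (2.6), $y^+\ge y$.

In the next lemma, probabilities refer to $w=\rho^u$ with $u$ uniform on $[0,1]$. We call $u$ the *phase*.

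**LEMMA 3.1** *There are absolute constants $C_0\ge150$ and $y_0>0$ such that:*

(a) *$y^+\le90a^2/y$ for every $w$;*

(b) *if $4a\le Y\le C_0^{-1}\min\{1,a^2/y\}$, then $P(Y\le y^+\le C_0Y)\ge1/(6\log(1/y))$;*

(c) *if $a\ge1/(4C_0)$ and $y\le y_0$, then $P(y^+\ge1/5)\ge1/(6\log(1/y))$;*

(d) *for each $\xi$ and almost every $z$ with $y(z)<a/2$, the function $F(z,\cdot)$ is not constant.*

*Proof* Applying $T$, or reflecting the spectrum, changes the sign of $z$ and multiplies $w$ by a constant. This does not affect the law of $y^+$. So we assume $\xi\le1/2$ and $z>0$. Then $a\le\xi\le2a$.

(I) We show that if some state of the orbit has variance $v\ge2\xi$, then

$$y^+\le30v. \tag{3.2}$$

Let $Q$ be the mass of $\{0,\xi\}$. Let $e=\xi\eta/(1+\eta)$ and $s^2=\xi^2\eta/(1+\eta)^2$ be the conditional mean and variance on this set. A direct calculation gives

$$\frac{Q'}{1-Q'}=\frac{1-Q}{Q}\left(1+\frac{s^2}{(\mu-e)^2}\right),\qquad \eta'=\eta\left(1-\frac\xi\mu\right)^2 .$$

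The mean is at least the variance, so $\mu\ge2\xi$ from this step on. Hence $e-e'\ge s^2/\mu$, and

$$\frac{s^2}{(\mu-e)^2}\le\frac{4s^2}{\mu^2}\le\frac{2(e-e')}{\xi}.$$

The sum of the right side over all later steps is at most 2. So $|\log(Q/(1-Q))|$ decreases by at most 2 in total, and $y^+\le\exp(2)\,Q(1-Q)$. Since $v\ge Q(1-Q)/4$, we obtain (3.2).

In the remote past the variance tends to $y<2\xi$. By (2.6), its first value not below $2\xi$ is at most $2\xi+a^2/y\le3a^2/y$. If there is no such value, then $y^+\le2\xi\le2a^2/y$. This proves (a).

(II) We show that the constants in (3.1) are absolute when $y\le a/8$ and $w>0$. Take weights proportional to $(1,\eta,R)$, with $R/e^{-z}$ close to one. Put $\nu=R/(1+R)$ and $\beta=\eta a^2/y^2$. For small $\beta$, both $\mu/\nu$ and $(1-\mu)/(1-\nu)$ are $1+O(\beta)$. The next weights are proportional to

$$\big(\mu^2,\ \eta(\xi-\mu)^2,\ R(1-\mu)^2\big). \tag{3.3}$$

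The second entry is $O(\beta)$ times the first. So $(1-\mu')/\nu$ and $\mu'/(1-\nu)$ are also $1+O(\beta)$. Two steps thus multiply $R$ by $1+O(\beta)$, and $\eta$ by $\rho(-\log R)(1+O(\beta))$.

Here $\rho\ge36$ is comparable to $a^2/y^2$, and $\log\rho$ is Lipschitz in $\log R$, all with absolute constants. Summing the errors proves the claim.

(III) For (b), let $2Yy/a^2\le w\le4Yy/a^2$. The quantities $w$, $Y$ and $y/a$ are all $O(1/C_0)$. Below, $o(1)$ refers to $C_0\to\infty$. By (II), the state $\psi(z,w)$ has $\eta=w(1+o(1))$ and $R=y(1+o(1))$.

In (3.3), the ratio of the second entry to the third is $(1+o(1))w\xi^2/y$. The ratio of the first to the third is $O(w^2\xi^2/y+y)=o(Y)$. So the next variance is $(1+o(1))wa^2/y$, which lies in $[Y,5Y]$ for large $C_0$.

Since $Y\ge2\xi$, (3.2) gives $Y\le y^+\le150Y$. These $w$ correspond to a set of phases of measure $\log2/\log\rho$, and $\log\rho\le2\log(1/y)$. This proves (b).

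(IV) Put $w=\omega\sqrt y\,(1-\xi)/\xi^2$ with $1\le\omega\le\sqrt2$, and let $y\to0$ with $\xi$ bounded away from zero. Up to factors $1+o(1)$, three consecutive states are proportional to

$$(1,\ w,\ y),\qquad\Big(w,\ 1,\ \frac{y}{w\xi^2}\Big),\qquad\Big(w\xi^2,\ O(y),\ \frac{y(1-\xi)^2}{w\xi^2}\Big).$$

The last one tends uniformly to a zigzag of level $\omega^2/(1+\omega^2)^2\in[2/9,1/4]$. The corresponding phases have measure $\log\sqrt2/\log\rho$. Since the variance never decreases, (c) follows.

This zigzag is stable, so $y^+$ tends to its level, which depends on $\omega$. Thus the analytic function $\partial F/\partial w$ is not identically zero on the connected set $\{z>0,\ y(z)<a/2,\ w>0\}$. This proves (d). ■

## 4. CONVERGENCE ANALYSES: ANY-DIMENSIONAL CASE

Let $\psi_i$, $F_i$ and $\rho_i$ be the objects of Section 3 for $\xi=\xi_i$. We measure time in units of $m$ iterations, and call $[j-1,j)$ the $j$th *period*.

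The *limit process* consists of a piecewise constant function $z(s)$, its level $y(s)$, and the *depths*

$$D_i(s)=-\int_0^s r(a_i,y(t))\,dt,\qquad 1\le i\le d. \tag{4.1}$$

It starts from $z(0)=Z(p)$, where $p$ is the state of $g_0$. It has two kinds of jumps.

1. At each positive integer time, $z$ is replaced by $2L-3z$.
2. When some $D_i$ decreases to zero, $z$ is replaced by $F_i(z,\rho_i(z)^u)$, with a new independent uniform phase $u$. We call this a *return* of $a_i$.

Within a period the level is nondecreasing, and after a return of $a_i$ it exceeds $a_i/2$. So each $a_i$ returns at most once per period, and $D_i\ge0$ at all times.

**LEMMA 4.1** *Assume (2.2). Fix a time and nonnegative depths at that time. Let $z=\zeta$ range over values with $y(\zeta)>a_i/2$ whenever $D_i=0$. For almost every $\zeta$, the next return, if there is one, involves a single index and occurs at a noninteger time. This time is analytic in $\zeta$, with nonzero derivative.*

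*Proof* Until the return, the successive values of $z$ are $z_0=\zeta$ and $z_{l+1}=2L-3z_l$. Write $r_i(z)=\log|1-2a_i(1+\cosh z)|$, and let $s_k$ be the time at which the value $z_k$ begins. A return of $a_i$ from this value occurs at

$$t_i=s_k+\frac{D_i(s_k)}{r_i(z_k)} .$$

Here $D_i(s_k)$ is a constant minus a fixed linear combination of the $r_i(z_l)$ with $l<k$. By induction on $k$, we may assume that it is positive for each index that can return.

These functions are analytic off a finite set. So it suffices to exclude, on any interval, the identities

$$D_i(s_k)=c\,r_i(z_k)\quad(c>0),\qquad D_i(s_k)r_j(z_k)=D_j(s_k)r_i(z_k)\quad(j\ne i).$$

The branch points of $r_i$ solve $\cosh z=1/(2a_i)-1\ge1$, so their imaginary parts are multiples of $2\pi$. Continue the identities analytically around a point $\zeta$ at which $z_k$ is a branch point of $r_i$ with imaginary part $2\pi$.

For $l<k$ we then have $|{\rm Im}\,z_l|=2\pi3^{l-k}$, so the depths have no branching there. By (2.2), neither has $r_j(z_k)$. But $r_i(z_k)$ changes by a nonzero constant. This forces $c=0$ or $D_j(s_k)\equiv0$, a contradiction. ■

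By Lemmas 2.2(iii), 3.1(d) and 4.1, and induction over the returns, the process is almost surely well defined. Indeed, $z(0)$ has a density, and so has the value of $z$ after each return, conditionally on the past. Put

$$\Phi(K)=\int_0^K\varphi(y(s))\,ds .$$

**THEOREM 4.2** *Assume (2.2), and let $x_0$ have a density. For each fixed positive integer $K$, the random variable $m^{-1}\log(\|g_0\|/\|g_{Km}\|)$ converges in distribution to $\Phi(K)$ as $m\to\infty$ through even values.*

*Proof* We follow short curves of states, in the manner of Dolgopyat [6]. It suffices to obtain the limit along a subsequence of any given sequence of $m$, so we pass to subsequences freely.

An *admissible family* at time $s\in[0,K)$ is a sequence of curves of states, parametrized by $\theta\in[0,1]$ and placed at even iterations $k_m$ with $k_m/m\to s$. Either $s$ is not an integer, or $k_m=0$. We require that $z$ and all $\log\eta_j$ be analytic on a fixed complex neighbourhood of $[0,1]$, and that for some index set $S$:

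- $z$ and the $\log\eta_j$ with $j\in S$ converge uniformly on this neighbourhood, defining a curve $\gamma$ in the corresponding face;
- for $j\notin S$, $\log\eta_j=c_{j,m}+O(1)$ uniformly, with real constants satisfying $c_{j,m}/m\to-D_j<0$;
- for almost every $\theta$, the state $\gamma(\theta)$ is nonresonant and $(Z\circ\gamma)'(\theta)\ne0$.

For $j\in S$ set $D_j=c_{j,m}=0$. We claim that, if $\theta$ has a density, then $m^{-1}\log(\|g_{k_m}\|/\|g_{Km}\|)$ converges in distribution to $\int_s^K\varphi(y)$. Here the process starts at time $s$ from $Z(\gamma(\theta))$ and the depths $D_j$.

We use induction on an almost sure upper bound for the number of returns up to time $K$. That number never exceeds $dK$.

(I) Fix $\theta_0$ for which the third requirement and the conclusions of Lemma 4.1 hold. Exclude also the following null events: a level before the first return equals some $a_j$ or $a_j/2$; one of the factors mentioned after (2.5) vanishes; or $F_i(z,\cdot)$ is constant at the first return. The remaining $\theta_0$ contain an open set of full measure.

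Take a small $h>0$ and $n_m=2\lfloor hm/2\rfloor$. During the next $n_m$ steps, the components outside $S$ stay exponentially small in $m$. Those in $S$ decay geometrically, by Lemma 2.2. So the errors in (2.3) have bounded sums. On a fixed complex disc about $\theta_0$, the state at iteration $k_m+n_m$ therefore satisfies

$$z=Z_m(\theta),\qquad \log\eta_j=c_{j,m}+n_mr_j(Z_m(\theta))+O(1), \tag{4.2}$$

where $Z_m\to Z\circ\gamma$ uniformly and the remainders are analytic.

While all $\eta_j$ are exponentially small, (2.3) and (2.5) show that, at even iterations, $z$ follows the first jump rule up to exponentially small errors. Likewise $-m^{-1}\log\eta_j$ follows the depth $D_j$. If there is no return up to time $K$, then (2.4) gives the required limit pointwise at $\theta_0$. This covers the base of the induction.

(II) Suppose instead that $a_i$ returns first, at the time $t(\theta)$, with $t_0=t(\theta_0)<K$. Then $t'(\theta_0)\ne0$. Put $\theta=\theta_0+\vartheta/m$, with $\vartheta$ complex and bounded. By Cauchy's estimates, the remainders in (4.2) are constant in $\vartheta$ up to $o(1)$, and

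$$Z_m(\theta)=Z_m(\theta_0)+\frac{(Z\circ\gamma)'(\theta_0)\vartheta+o(1)}{m}.$$

Let $D_j(t;\theta)$ denote the depths computed without returns. Summing the growth rates up to an even iteration near $m(t_0-h)$ gives

$$\log\eta_j=c'_{j,m}-\partial_\theta D_j(t_0-h;\theta_0)\,\vartheta+o(1),$$

where $c'_{j,m}/m\to-D_j(t_0-h;\theta_0)<0$.

Now take $2l$ more steps, and put $w=\eta_i\rho_i(z)^l$. Choose $l$ so that, at $\vartheta=0$, the value $w_m$ of $w$ lies in a fixed compact interval of small positive numbers. Then $2l/m\to h$, and we may assume $w_m\to w_*$. Differentiating $D_i(t(\theta);\theta)=0$ gives $\partial_\theta D_i(t_0;\theta_0)=r_it'(\theta_0)$. Since $\log\rho_i=2r_i$, we obtain

$$w\longrightarrow w_*\,\rho_i^{-t'(\theta_0)\vartheta/2}. \tag{4.3}$$

Here $r_i$ and $\rho_i$ are evaluated at the value $z_*$ of the process just before the return.

The other components remain exponentially small during these steps. At each step they perturb $z$ and $\log\eta_i$ by $O(e^{-cm})$ for some $c>0$. Their total effect on $(z,\log w)$ is $O(m^2e^{-cm})$. Hence $(z,\eta_i)$ converges to $\psi_i(z_*,w)$, with $w$ given by (4.3).

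(III) As $\vartheta$ runs over $[0,2/|t'(\theta_0)|]$, the limit (4.3) covers exactly one period of the phase, at constant speed. After rescaling $\vartheta$, these curves form an admissible family at time $t_0$, with $S=\{i\}$.

The first two requirements follow from (II). For the third, $F_i(z_*,\cdot)$ is analytic and nonconstant. Also, the mean of $T^k\psi_i(z_*,w)$ is analytic in $w\ge0$. It differs from every $\xi_j$ at $w=0$, because $y(z_*)\ne a_j$. So resonance occurs only for a null set of $w$.

The induction hypothesis applies to the new family. By (2.4), the decrement accumulated before $t_0$, divided by $m$, tends to $\int_s^{t_0}\varphi(y)$. Thus the claimed limit holds, conditionally on $\theta_0$, when $\theta$ is uniform on

$$\left[\theta_0,\ \theta_0+\frac{2}{m|t'(\theta_0)|}\right].$$

Now integrate over $\theta_0$. The function $2/|t'|$ is locally continuous. Hence replacing a uniformly bounded sequence of functions by its averages over these intervals changes its integral against a fixed density by $o(1)$. This follows from Fubini's theorem for continuous densities compactly supported in the open set of (I), and then in general by approximation in $L^1$. Dominated convergence completes the induction.

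(IV) The state of $g_0$ has a density on the simplex. By Lemma 2.2(iii), almost all of the simplex is covered by countably many boxes in logarithmic coordinates, in each of which one partial derivative of $Z$ does not vanish. Almost every segment in that direction is an admissible family at time zero, with $S=\{1,\ldots,d\}$. Fubini's theorem finishes the proof. ■

## 5. THE RATE OF THE LIMIT PROCESS

In this section $\kappa$ is large, and $c,C$ denote positive absolute constants. Terms $o(K)$ refer to $K\to\infty$; they may depend on $A$ and on the sample path. We write $\Phi=\Phi(K)$.

Call a period *regular* if the preceding period ended at a level at least $\kappa^{-1/2}$. The first period is irregular. Before a regular period we have $|z|\le L/2$, so that $2L-3z\in[L/2,7L/2]$. A regular period therefore starts at a level in $[\kappa^{-4},\kappa^{-1/2}]$, and throughout it

$$r(a_i,y)\le\log(1/y)\le4L. \tag{5.1}$$

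A period that ends below $\kappa^{-1/2}$ contributes at least $\kappa^{-1/2}/3$ to $\Phi$. So there are at most $1+3\sqrt\kappa\,\Phi$ irregular periods in $[0,K]$. At any level, $r(a_i,y)\le\log(1/y)\le L+2\varphi(y)$. Consequently,

$$\int_{\rm irregular}\big(1+\log(1/y)\big)\,ds\le E:=10L(1+\sqrt\kappa\,\Phi). \tag{5.2}$$

For an interval $J\subset[0,K]$ and a scale $\beta\in[\kappa^{-1/2},1]$, define

$$\Gamma_J(\beta)=\int_{J\cap\,{\rm regular}}\frac{ds}{\max\{y(s),\beta\}},\qquad \Gamma=\Gamma_{[0,K]} .$$

This is nonincreasing in $\beta$. By (2.4) and (5.2),

$$\Gamma(1)\ge K-E,\qquad \Phi\ge\Gamma(\beta)/(4\kappa). \tag{5.3}$$

We show that $\Gamma$ grows as $\beta$ passes down through a band of scales, whether or not an eigenvalue in that band returns.

**LEMMA 5.1** *Suppose that $a=a_i$ returns at time $\sigma\le K$, and that $L^2\beta''\le a\le\beta$. Then*

$$\Gamma_{[0,\sigma]}(\beta'')\ge2\Gamma_{[0,\sigma]}(\beta)-E/a .$$

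*Proof* In a regular period,

$$\frac1{\max\{y,\beta''\}}\ge\frac2{\max\{y,a\}}+\frac{r(a,y)}a .$$

For $y\ge a$, this follows from $r\le-a/y$. For $\beta''\le y<a$, it follows from $r\le a/y-2$. For $y<\beta''$, it follows from (5.1) and $L^2\ge2+4L$. Integrate over the regular part of $[0,\sigma]$, and use $D_i(\sigma)=0$ and (5.2). ■

**LEMMA 5.2** *Fix $\kappa^{-1/2}\le\beta'<\beta\le1$. Almost surely, for every interval $J=(\sigma,K]$ in which no $a_i\in(\beta',\beta)$ returns,*

$$\beta\,\Gamma_J(\beta)\le CL^5\big(\beta'\Gamma_J(\beta')+E\big)+o(K),$$

*uniformly in $\sigma\in[0,K]$.*

*Proof* By monotonicity, we may assume that $\beta/\beta'$ exceeds a large absolute constant.

Call $a_i$ *fine* if $a_i\le\beta'$. Call a level *low* if it is at most $360C_0\beta'$. A return of a fine $a_i$ from level $y$ is *weak* if $a_i^2/y<4C_0\beta'$.

In a regular period $j$, let $s_j$ be the time of the first return that is not a weak fine return. Put $s_j=j$ if there is none. By Lemma 3.1(a), the level is low before $s_j$. Let $\mathcal F_j$ be the history up to $s_j$, excluding the phase used at $s_j$.

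If the return at $s_j$ is fine, then Lemma 3.1(b) with $Y=4\beta'$ gives

$$P\left(4\beta'\le y^+\le4C_0\beta'\mid\mathcal F_j\right)\ge c/L. \tag{5.4}$$

On this event the new level is low, and no fine value returns again in the period.

Fix $a\in\{a_i:a_i\ge\beta\}\cup\{\infty\}$. For a regular period $j$, define:

- $T_j$, the time spent at low levels;
- $W_j$, the time after $s_j$ spent at levels $y\le a$;
- $S_j$, the integral of $\max\{r(a,y),0\}$ after $s_j$;
- $B_j$, the integral of $a/y$ over the times at which $y\ge4a/5$;
- $I_j$, the indicator that some $a_i\in(\beta',a)$ returns.

If $a=\infty$, put $S_j=B_j=0$. In irregular periods, put all five quantities equal to zero.

(I) Let

$$H_j=\min\Big\{4L(j-s_j),\ \min_{a_i\ge a}D_i(s_j)\Big\},$$

where an empty minimum is infinite. We show that

$$S_j\le H_j\le CL^2\,{\bf E}[T_j+I_j\mid\mathcal F_j]. \tag{5.5}$$

The inequality $r(a,y)>0$ holds on an initial part of $[s_j,j)$. There $r(a_i,y)\ge r(a,y)$ for every $a_i\ge a$. The first inequality in (5.5) now follows from $D_i\ge0$ and (5.1).

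If there is no fine return at $s_j$, then $H_j=0$ or $I_j=1$, and the second inequality is clear. Otherwise, consider the event in (5.4). By (5.1), no $a_i\ge a$ can return for a time $H_j/(4L)\le1$. So $T_j+I_j\ge H_j/(4L)$ on this event, which proves (5.5).

(II) We show that $W_j$ has an $\mathcal F_j$-measurable bound $H_j'$ with

$$W_j\le H'_j\le CL^3\,{\bf E}[T_j+B_j+I_j\mid\mathcal F_j]. \tag{5.6}$$

For $a=\infty$, take $H_j'=H_j$. For finite $a$, take

$$H_j'=\min\Big\{j-s_j,\ \min_{a_i\ge4a}D_i(s_j)\Big\}.$$

If $y\le a$ and $a_i\ge4a$, then $r(a_i,y)\ge\log3>1$. Hence $W_j\le H_j'$.

Let $J_j=[s_j,\,s_j+H_j'/(4L))$. No $a_i\ge4a$ returns in $J_j$. If the return at $s_j$ is fine, require the event in (5.4). The level then stays low until the first return that is not fine. If that return does not occur in $J_j$, or if it makes $I_j=1$, we have $T_j+I_j\ge|J_j|$.

In the remaining case, some $a_i\in[a,4a)$ returns in $J_j$ from a low level. Since $\beta/\beta'$ is large, this level is at most $\min\{a_i/(4C_0),y_0\}$. There are two possibilities.

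- If $a_i\le1/(4C_0)$, then Lemma 3.1(b) with $Y=4a_i$ gives a new level in $[4a,16C_0a]$ with probability at least $c/L$. No further return then occurs in $J_j$.
- If $a_i>1/(4C_0)$, then Lemma 3.1(c) gives a new level at least $1/5$ with probability at least $c/L$. For the rest of the period, the level then lies in $[1/5,1/4]\subset[4a/5,4C_0a]$.

In all cases, $T_j+B_j+I_j\ge c|J_j|$ with conditional probability at least $c/L^2$. This proves (5.6).

The variables $T_j,B_j,I_j$ are bounded and are determined by time $j$. By the strong law for martingale differences, the conditional expectations in (5.5) and (5.6) can be removed in any sum over consecutive periods in $[0,K]$. The error is almost surely $o(K)$, uniformly over these sums and the finitely many $a$.

(III) We divide the complete periods of $J$ into blocks. Let $a$ be the smallest $a_i\ge\beta$ that returns in them. The first block ends just before the period containing the last return of $a$. Discard that period, and repeat with the periods after it. When no $a_i\ge\beta$ returns any more, form a last block with $a=\infty$.

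There are at most $d+1$ blocks. In each block, using its own $a$, we have $I_j=0$.

For a block with finite $a$, the integral of $r(a,y)$ from its beginning to the last return of $a$ is nonnegative, since it equals the initial depth. Also $r(a,y)\le-a/y$ for $y\ge4a/5$. Summing over all blocks, and using (5.1), (5.2) and (5.5), we get

$$\sum B_j\le4L\sum T_j+\sum S_j+E+4Ld\le CL^2\sum T_j+E+o(K).$$

Then (5.6) gives

$$\sum W_j\le CL^5\Big(\sum T_j+E\Big)+o(K).$$

Finally,

$$\beta\,\Gamma_J(\beta)\le\sum(T_j+W_j+B_j)+d+1,\qquad \sum T_j\le360C_0\,\beta'\Gamma_J(\beta').$$

The lemma follows. ■

**THEOREM 5.3** *If $\kappa\ge\kappa_0$ and (2.2) holds, then almost surely*

$$\liminf_{K\to\infty}\Phi(K)/K>1/M(A).$$

*Proof* (I) Put $G=2\kappa^{1/(50\log L)}$, so that $G\le\kappa^{1/8}$. Suppose that $\Phi\le GK/\kappa$ for infinitely many $K$. For these $K$,

$$E\le10L(1+\kappa^{-3/8}K).$$

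Let $\beta_l=L^{-8l}$ for $0\le l\le l_*:=\lfloor L/(32\log L)\rfloor$. Then $\beta_l\ge\kappa^{-1/4}$. For $l<l_*$, put $\beta'=L^{-6}\beta_l$. Let $\sigma$ be the last time in $[0,K]$ at which some $a_i\in(\beta',\beta_l)$ returns, or zero if there is none.

Apply Lemma 5.1 on $[0,\sigma]$ and Lemma 5.2 on $(\sigma,K]$. Since $\beta_l/(CL^5\beta')=L/C\ge2$, for large $K$ we obtain

$$\Gamma(\beta_{l+1})\ge2\Gamma(\beta_l)-2\kappa^{1/4}E-o(K)\ge2\Gamma(\beta_l)-K/4 .$$

Since $\Gamma(1)\ge K/2$, it follows that $\Gamma(\beta_{l_*})\ge2^{l_*}K/4$. By (5.3), $\Phi\ge2^{l_*}K/(16\kappa)$. But $(\log2)/32>1/50$, so $2^{l_*}/16>G$ for large $\kappa$. This contradiction shows that $\liminf\Phi/K\ge G/\kappa$.

(II) Put $\Psi(\beta)=\beta\Gamma(\beta)+E$. Split $[\kappa^{-1/2},1]$ into at most $N$ intervals whose endpoints have ratio at most 2, and at most $N+1$ intervals with no $a_i$ in their interiors.

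Across an interval $[\beta',\beta]$ of the first kind, $\Psi(\beta)\le2\Psi(\beta')$. Across one of the second kind, Lemma 5.2 with $\sigma=0$ gives $\Psi(\beta)\le CL^5\Psi(\beta')+o(K)$. Using (5.3), we find

$$K\le\Psi(1)\le L^{6N+6}\,\Psi(\kappa^{-1/2})+o(K)\le14L^{6N+7}\sqrt\kappa\,\Phi+o(K).$$

For $L>14$, this gives $\liminf\Phi/K>\kappa^{-1/2}L^{-6N-8}$. Together with (I), it proves the theorem. ■

*Proof of Theorem 2.1* By Theorem 5.3, $P(\Phi(K)>K/M(A))>1-\delta/2$ for all sufficiently large $K$. Fix such a $K$. By Theorem 4.2,

$$\liminf_{m\to\infty}P\left(m^{-1}\log\frac{\|g_0\|}{\|g_{Km}\|}>\frac K{M(A)}\right)\ge1-\frac\delta2,$$

where $m$ runs through even values. This gives the assertion. ■

## 6. CONCLUSIONS AND DISCUSSION

We have shown that a few short BB steps change the order of the iteration count of SD, for ill-conditioned matrices satisfying (2.2), random starting points and high accuracy. The gain is larger than every power of $\log\kappa$, uniformly in the dimension. When the $a_i$ occupy a bounded number of dyadic scales, the count has order $\sqrt\kappa$ up to logarithms. The stepsize rule (2.1) uses no estimates of eigenvalues and no random numbers. The random phases of the limit process all come from the starting point.

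The result has several limitations. We let $m\to\infty$ with $K$ fixed, and we give no bounds for $K_0$ or for the required size of $m$. In particular, we prove nothing about a fixed $m$ as the number of iterations tends to infinity. The constants are not meant for practical use. The analysis also follows exponentially small components, which rounding errors would alter.

The experiment in [3] used the long BB step. Theorem 4.2 holds for that step with the same proof, once the jump $z\mapsto2L-3z$ is replaced by $z\mapsto-3z$. Section 5, however, needs the shift $2L$ in order to start a period at a low level. So Theorem 2.1 is not claimed for the long step.

We do not know whether a bound $\kappa^{1-c}$, with an absolute $c>0$, holds in every dimension. The factor $\log\log\kappa$ in our exponent comes from the powers of $L$ in Lemmas 5.1 and 5.2. Removing it appears to require two-sided estimates for the distribution of $y^+$ in the three-dimensional problem.
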